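\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Convergence of Two-Stage Edge Learning:\\ A Proof by a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-stage edge learning, a model is pre-trained at a server and then
fine-tuned by devices whose data follow a different distribution. Lyu
\emph{et al.} bounded the average squared gradient norm of this procedure in
terms of the batch sizes, the numbers of rounds, and the Wasserstein distance
between the two distributions. This paper gives a short, self-contained proof
of their theorem with the same constants. We raise the pre-training loss by a
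constant so that it lies above the fine-tuning loss everywhere. No gradient is
affected, and the change of stage can now only lower the objective. One descent
inequality therefore holds in every round, and its sum is the theorem. The
proof needs neither the Kantorovich--Rubinstein duality theorem nor the
bounded-support condition used in the original argument.
\end{abstract}

\section{Introduction}
Models deployed at the network edge are often trained in two stages. A server
first runs stochastic gradient descent (SGD) on general data, and devices then
adapt the result to their own task through federated edge learning (FEEL).
Since both stages draw on one budget of time and energy, a designer needs a
convergence guarantee for the whole run, during which the objective changes.

For a fixed smooth non-convex objective, the analysis of SGD is classical: one
bounds the expected loss after a step and sums over the steps
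\cite{Ghadimi,Bottou}. Changing objectives have also been widely studied. For
\emph{convex} losses, the authors of \cite{Besbes} controlled the change by a
variation budget, and the authors of \cite{Shames} measured it by the
Wasserstein distance between successive distributions. For \emph{non-convex}
losses, the argument closest to ours is that of Pun, Farokhi, and Shames
\cite{Pun}, who combined one-step descent with a pointwise Wasserstein bound on
the change of the loss. Their result is a regret bound, and it assumes a
Polyak--{\L}ojasiewicz condition, bounded supports, and bounded gradient drift.
More recently, the authors of \cite{Ali} treated distribution shift in
on-device fine-tuning through Pinsker's inequality, for bounded losses.

The guarantee considered here is due to Lyu, Li, Zhu, Xu, Poor, and Cui
\cite[Theorem~3.1]{Lyu}, who used it as the objective of a resource management
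problem. Their proof, the only one of this theorem known to us, has three
lemmas. The descent calculation is carried out and summed separately for each
stage. To join the two sums, the change of loss is written as a supremum over a
unit ball, the resulting projected losses are shown to be Lipschitz, and
Kantorovich--Rubinstein duality is invoked under an added assumption of bounded
support.

This paper shows that the stages need not be analyzed separately. Its
contributions are the following.
\begin{itemize}
\item First, we prove the theorem of \cite{Lyu} from one recursion that is
valid in every round, including the round at which the data change. The
recursion takes three displayed calculations and relies on no cited result.
\item Next, we read off from the proof that the supports may be unbounded, and
that the factor $K$ for the number of devices can be dropped when the devices
sample independently. An example, which the proof does not need, attains the
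bound up to the noise term of the last round.
\end{itemize}

The ingredients are standard, and our contribution is their arrangement. The
descent step is that of \cite{Ghadimi,Bottou}. The comparison of the two losses
is the elementary half of Kantorovich--Rubinstein duality \cite{Villani}; it
appears in \cite[Lemma~4]{Pun}, and we derive it in one line. Absorbing a known
future increase into a potential function is a familiar device in stochastic
approximation \cite{Robbins}.

Section II describes the learning procedure, Section III establishes the bound,
and Section IV closes the paper.

\section{System Model}
We use the learning model of \cite{Lyu}, with one server and $K$ devices. Its
communication and energy models do not enter the theorem. Let $l(w,d)$ be the
real-valued loss of a model $w\in\mathbb{R}^q$ on a sample $d$. The server's
data have distribution $\mathcal P$, and each device's data have distribution
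$\hat{\mathcal P}$. The two expected losses are
\begin{equation}
L(w)=\E_{d\sim\mathcal P}[l(w,d)],\quad
\hat L(w)=\E_{b\sim\hat{\mathcal P}}[l(w,b)],
\end{equation}
written $L(w,\mathcal D)$ and $L(w,\mathcal B)$ in \cite{Lyu}. There are $M$
rounds of pre-training followed by $N$ rounds of fine-tuning, with
$T=M+N\ge1$. From a given $w_0$, and with learning rate $\gamma>0$, the model
evolves as
\begin{equation}
w_{r+1}=w_r-\gamma g_r,\qquad 0\le r<T.
\end{equation}
The gradient estimates $g_r$ are formed as follows, with all batch sizes fixed
in advance.

\subsection{Pre-training via Centralized Learning}
For $r<M$, the server takes $g_r$ to be the average of $\nabla l(w_r,\cdot)$
over a mini-batch of $D_r\ge1$ samples. The true gradient in such a round is
$u_r=\nabla L(w_r)$.

\subsection{Task-specific Fine-tuning via FEEL}
For $r\ge M$, device $k$ computes the average $g_{r,k}$ of
$\nabla l(w_r,\cdot)$ over $B_{r,k}$ of its samples, and the server forms
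\begin{equation}\label{aggregate}
g_r=\sum_k\frac{B_{r,k}}{B_r}\,g_{r,k},\qquad B_r=\sum_k B_{r,k}\ge1.
\end{equation}
Devices with empty batches are left out of these sums. The true gradient in
such a round is $u_r=\nabla\hat L(w_r)$.

\section{Convergence Analysis}
\subsection{Assumptions and Definitions on Learning Models}
We keep the numbering of the assumptions in \cite{Lyu} and state the parts that
we use. The symbol $\E_r$ denotes expectation given everything that happens
before the batches of round $r$ are drawn.

{\bf Assumption 1} (Bounded loss function): $\hat L(w)\ge\hat L_{\rm inf}$ for
all $w$.

{\bf Assumption 2} (Smoothness): For all $w,h\in\mathbb{R}^q$,
\begin{align}
L(w+h)&\le L(w)+\nabla L(w)^{\rm T}h+\tfrac{\rho}{2}\|h\|^2,\\
\hat L(w+h)&\le\hat L(w)+\nabla\hat L(w)^{\rm T}h+\tfrac{\hat\rho}{2}\|h\|^2.
\end{align}
Both inequalities are listed in Assumption 2 of \cite{Lyu}. They follow from
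$\rho$- and $\hat\rho$-Lipschitz continuity of the gradients by integration
along the segment from $w$ to $w+h$.

{\bf Assumption 3} (Variance bound): For $r<M$ and $r\ge M$, respectively,
\begin{align}
\E_r[g_r]&=u_r, & \E_r\|g_r-u_r\|^2&\le\alpha^2/D_r,\\
\E_r[g_{r,k}]&=u_r, & \E_r\|g_{r,k}-u_r\|^2&\le\hat\alpha^2/B_{r,k}.
\end{align}
The devices need not be independent of one another within a round.

{\bf Assumption 4} (Lipschitz continuity in the data): For a measurable
distance $\dist$ between samples, and for all $w$, $b$, and $d$,
\begin{equation}
|l(w,b)-l(w,d)|\le\tilde\rho\,\dist(b,d).
\end{equation}

{\bf Definition 1} (Wasserstein distance): A \emph{coupling} is a joint
distribution $\pi$ of $(b,d)$ under which $b\sim\hat{\mathcal P}$ and
$d\sim\mathcal P$. We write
\begin{equation}
W=W(\hat{\mathcal P},\mathcal P)=\inf_\pi\E_\pi[\dist(b,d)],
\end{equation}
where the infimum is over all couplings. We take $W<\infty$, since the bound
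below is otherwise vacuous.

\subsection{Convergence Analysis}
Adding a constant to a loss changes neither its gradient nor its smoothness. We
may therefore measure progress in round $r$ by
\begin{equation}\label{potential}
F_r(w)=\begin{cases}
L(w)+\tilde\rho W-\hat L_{\rm inf}, & r<M,\\
\hat L(w)-\hat L_{\rm inf}, & r\ge M,
\end{cases}
\end{equation}
for which $\nabla F_r(w_r)=u_r$. The smoothness and noise constants of round
$r$ are
\begin{equation}\label{constants}
(\rho_r,\sigma_r^2)=\begin{cases}
(\rho,\ \alpha^2/D_r), & r<M,\\
(\hat\rho,\ K\hat\alpha^2/B_r), & r\ge M.
\end{cases}
\end{equation}
The constant $\tilde\rho W$ in \eqref{potential} makes $F_r$ non-increasing in
$r$, so the usual descent inequality survives the change of stage.

\begin{lemma}\label{lem}
Let Assumptions 1--4 hold, and let $\gamma\le\min\{1/\rho,1/\hat\rho\}$. Then,
pointwise on $\mathbb{R}^q$,
\begin{equation}\label{order}
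L+\tilde\rho W-\hat L_{\rm inf}\ge F_0\ge F_1\ge\dots\ge F_T\ge0,
\end{equation}
and for every $0\le r<T$,
\begin{equation}\label{recursion}
\E F_{r+1}(w_{r+1})+\frac{\gamma}{2}\E\|u_r\|^2
\le\E F_r(w_r)+\frac{\gamma^2}{2}\rho_r\sigma_r^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The argument is given in Appendix A.
\end{IEEEproof}

The sum of \eqref{recursion} over the whole run is the theorem of Lyu
\emph{et al.}

\begin{theorem}\label{thm}
Let Assumptions 1--4 hold, and let $\gamma\le\min\{1/\rho,1/\hat\rho\}$. Put
$\Lambda=\sum_{r=0}^{M-1}1/D_r$ and $\Omega=\sum_{r=M}^{M+N-1}1/B_r$. Then
\begin{align}\label{bound}
&\E\left[\frac{1}{M+N}\sum_{r=0}^{M+N-1}\|u_r\|^2\right]
\le\frac{\gamma(\rho\alpha^2\Lambda+\hat\rho\hat\alpha^2K\Omega)}{M+N}
\nonumber\\
&\qquad+\frac{2\tilde\rho\,W(\hat{\mathcal P},\mathcal P)}{(M+N)\gamma}
+\frac{2\big(L(w_0)-\hat L_{\rm inf}\big)}{(M+N)\gamma}.
\end{align}
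\end{theorem}
\begin{IEEEproof}
All terms of \eqref{recursion} are non-negative, and they are finite by
induction on $r$. Summing over $r$ and using the two ends of \eqref{order}
gives
\begin{equation*}
\frac{\gamma}{2}\sum_{r<T}\E\|u_r\|^2
\le L(w_0)+\tilde\rho W-\hat L_{\rm inf}
+\frac{\gamma^2}{2}\sum_{r<T}\rho_r\sigma_r^2.
\end{equation*}
By \eqref{constants}, the last sum is
$\rho\alpha^2\Lambda+\hat\rho\hat\alpha^2K\Omega$. Multiplying by
$2/(\gamma T)$ yields \eqref{bound}.
\end{IEEEproof}

\begin{remark}\label{rem}
Three points about the scope of Theorem \ref{thm} are worth recording.
\begin{itemize}
\item {\bf The data may have unbounded support.} The proof uses only the
definition of $W$ as an infimum. It needs no optimal coupling and no condition
on the sample space, so the bounded-support assumption of
\cite[Appendix~C]{Lyu} can be omitted.
\item {\bf Independent sampling removes the factor $K$.} This factor enters
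only through the Cauchy--Schwarz step in \eqref{noise}. If the $g_{r,k}$ are
independent across devices given the past, the cross terms in
$\E_r\|g_r-u_r\|^2$ vanish and that step is unnecessary. Then \eqref{bound}
holds with $K$ replaced by $1$, which is the usual mini-batch gain.
\item {\bf The short proof loses almost nothing in the worst case.} Appendix B
gives an example with $\gamma=1/\rho=1/\hat\rho$ in which the two sides of
\eqref{bound} differ by exactly $\sigma_{T-1}^2/T$. The example covers the
bound with $K$, for correlated devices, and the bound without $K$, for
independent ones.
\end{itemize}
\end{remark}

\section{Conclusion}
This paper has reproved the convergence theorem of \cite{Lyu} for centralized
pre-training followed by federated fine-tuning. After the pre-training loss was
raised by $\tilde\rho W$, the procedure became a single run of SGD on a
non-increasing sequence of objectives, and one telescoping sum gave the bound.
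How much the resource allocation of \cite{Lyu} changes when the factor $K$ is
removed from its objective is a question for further study.

\appendices
\section{Proof of Lemma \ref{lem}}
For every $w$ and every coupling $\pi$, Assumption 4 gives
\begin{equation}
\hat L(w)-L(w)=\E_\pi[l(w,b)-l(w,d)]\le\tilde\rho\,\E_\pi[\dist(b,d)].
\end{equation}
Taking the infimum over $\pi$ shows that $\hat L\le L+\tilde\rho W$. Together
with Assumption 1, this proves \eqref{order}.

Next, in every round $\E_r[g_r]=u_r$ and $\E_r\|g_r-u_r\|^2\le\sigma_r^2$. For
$r<M$ this is Assumption 3. For $r\ge M$, the weights in \eqref{aggregate} sum
to one, which gives the mean, and the Cauchy--Schwarz inequality
$\|\sum_kx_k\|^2\le K\sum_k\|x_k\|^2$ gives
\begin{equation}\label{noise}
\E_r\|g_r-u_r\|^2
\le K\sum_k\frac{B_{r,k}^2}{B_r^2}\cdot\frac{\hat\alpha^2}{B_{r,k}}
=\sigma_r^2.
\end{equation}
Hence $\E_r\|g_r\|^2\le\|u_r\|^2+\sigma_r^2$ for all $r$.

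Finally, we apply in turn \eqref{order}, Assumption 2 with $h=-\gamma g_r$, and
$\rho_r\gamma\le1$:
\begin{align}
&\E_rF_{r+1}(w_{r+1})\le\E_rF_r(w_r-\gamma g_r)\nonumber\\
&\quad\le F_r(w_r)-\gamma\|u_r\|^2
+\frac{\rho_r\gamma^2}{2}\big(\|u_r\|^2+\sigma_r^2\big)\nonumber\\
&\quad\le F_r(w_r)-\frac{\gamma}{2}\|u_r\|^2
+\frac{\gamma^2}{2}\rho_r\sigma_r^2.
\end{align}
Moving the gradient term to the left and taking expectations proves
\eqref{recursion}.\hfill\IEEEQED

\section{The Example in Remark \ref{rem}}
Let $q=1$, $\rho=\hat\rho=1/\gamma$, $\alpha=\hat\alpha>0$, and $\delta\ge0$.
Put $R=\max\{|w_0|,\gamma\alpha\}$, and choose a bounded smooth function
$\varphi$ with $|\varphi'|\le1$ everywhere and $\varphi'=1$ on $[-R,R]$. For
samples $(\xi,c)\in\{-1,1\}\times\mathbb{R}$, define
\begin{align*}
l(w,(\xi,c))&=\tfrac{\rho}{2}w^2+\alpha\xi\varphi(w)+c,\\
\dist((\xi,c),(\xi',c'))&=\alpha\|\varphi\|_\infty|\xi-\xi'|+|c-c'|.
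\end{align*}
Let $\xi$ be a uniform sign, with $c=0$ under $\mathcal P$ and $c=\delta$ under
$\hat{\mathcal P}$. Each batch consists of independent samples drawn afresh in
its round. Then $L(w)=\rho w^2/2$ and $\hat L=L+\delta$, and Assumptions 1--4
hold with $\tilde\rho=1$ and $\hat L_{\rm inf}=\delta$. Every coupling costs at
least $\delta$, and matching the signs costs exactly $\delta$, so $W=\delta$.
The right side of \eqref{bound}, multiplied by $T$, is therefore
$\rho^2w_0^2+\sum_{r=0}^{T-1}\sigma_r^2$.

Write $e_r=g_r-u_r$. Since $u_r=\rho w_r$ and $\gamma\rho=1$, we have
$w_{r+1}=-\gamma e_r$ and $u_{r+1}=-e_r$. The left side of \eqref{bound},
multiplied by $T$, is thus $\rho^2w_0^2+\sum_{r=0}^{T-2}\E[e_r^2]$. As
$|e_r|\le\alpha$, all iterates lie in $[-R,R]$, so $e_r$ is $\alpha$ times the
average of the signs used in round $r$. For $r<M$ this gives
$\E[e_r^2]=\alpha^2/D_r$. For $r\ge M$ it gives $K\alpha^2/B_r$ if all devices
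use one common batch of size $B_r/K$, and $\alpha^2/B_r$ if they sample
independently. Thus $\E[e_r^2]=\sigma_r^2$ in both cases, with $K$ replaced by
$1$ in the second, and the two sides of \eqref{bound} differ by
$\sigma_{T-1}^2/T$.

\end{document}
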